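\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hel}{\mathsf{H}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\title{\LARGE Redundancy Estimation in Universal Coding:\\
A Three-Quarters Law and an Extension to Known Context Rules}
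\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal coder observes its code length, but not how much of that length is redundancy. We determine how accurately the realized redundancy can be estimated from the contexts and symbols that the coder has seen. The source has $K$ contexts, selected by an arbitrary function of the past, and conditional probabilities bounded away from zero. If every context occurs at least $\sqrt K$ times and $K^2\le n\le\exp(K^{1/4})$, the minimax root-mean-square error after $n$ symbols has exact order $(K^3\log n\,\log\log n)^{1/4}$. It is attained by a linear-time estimator suggested by averaging the log-loss and the predictive self-entropy of a tracking forecaster. The error would be $O(\sqrt K)$ if the contexts were scheduled in advance. Although the context--symbol counts determine the likelihood, every estimator based on them, including every Bayesian estimator, has worst-case error at least of order $K$. Finally, we construct a single deterministic context rule for which the error is at least $K^{3/4}$, up to logarithmic factors, even when the estimator knows the rule.
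\end{abstract}

\section{Introduction}
A sequential coder that issues forecasts $Q_t$, and an ideal coder that knows the source $P$, pay respectively
\begin{equation}\label{eq:lengths}
L_n=-\sum_{t=1}^n\log Q_t(X_t),\qquad L_n^*=-\log P(X_1^n).
\end{equation}
The difference $L_n-L_n^*$ is the realized redundancy. It is the amount that knowledge of the source would have saved on the string at hand. It is also what must be subtracted before a code length can serve as an entropy estimate. Universal coding theory describes its size in great detail. Here we ask how accurately it can be \emph{measured}.

Our starting point is Sch\"urmann's comparison \cite{Schuermann} of $L_n$ with the cumulative predictive self-entropy
\begin{equation}
S_n=\sum_{t=1}^nH(Q_t).
\end{equation}
For Dirichlet predictors and nonuniform memoryless sources, he shows that $S_n$ has twice the asymptotic variance of $L_n$. He also shows that the two logarithmic biases are equal and opposite at a uniform source. There, half of the observable gap $L_n-S_n$ reproduces the expected redundancy to leading order. A coder can thus learn something about its redundancy by inspecting its own forecasts. With few contexts this concerns only a lower-order term. With $K$ well-used contexts, the redundancy has order $K\log(n/K)$ and can far exceed the central-limit fluctuations.

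Contexts introduce a specific difficulty. The number of times a context is used may depend on the symbols that it has produced, so a context source contains $K$ optionally stopped samples. Each of them can bias a standard estimator by a constant, and all these biases can have the same sign.

We determine how much of this error can be removed. Up to logarithmic factors, and when no context is rare, the best error is $K$ for estimators that use the counts and $K^{3/4}$ for estimators that also use the order of the symbols. For the latter we find the exact order, including its iterated logarithm. We then show that knowing the rule that selects the contexts does not improve the exponent $3/4$. One consequence is that, with balanced contexts, the redundancy can be removed at the central-limit scale precisely when $K=o(n^{2/3})$. Dirichlet code lengths, with any count-based correction, require $K=o(n^{1/2})$.

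\subsection{Relation to prior work}
The closest work is \cite{Schuermann}, which analyzes two particular statistics for a fixed number of contexts and does not address optimality. Cumulative self-entropy also appears in the directed-information estimators of Jiao et al.\ \cite{JiaoDI}. For a fixed smooth family, Clarke and Barron \cite{ClarkeBarron} describe the realized redundancy of a mixture code up to a chi-square fluctuation. The corresponding bias correction for plug-in entropy is due to Miller \cite{Miller} and Basharin \cite{Basharin}. Han et al.\ \cite{Han} obtain the minimax rate for the entropy rate of large reversible Markov chains under mixing conditions, using the large-alphabet estimators of \cite{JVHW,WuYang}. Their difficulty comes from small probabilities, and their optimal estimator gains a logarithmic factor over the plug-in. Our probabilities are bounded below, no mixing is assumed, and the gain over all count-based methods is a power of $K$.

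Bias under adaptive sampling is studied by Shin, Ramdas, and Rinaldo \cite{Shin}. Deshpande et al.\ \cite{Deshpande} reduce it in linear models by adding a martingale correction, and our estimator shares that idea. Lower bounds for coordinates of adaptive linear models are given in \cite{Khamaru}; see also \cite{Lin}. Those works estimate fixed parameters. Our target is a realized log-likelihood, which can be estimated far more accurately than its own $\sqrt n$ fluctuation. A failure of likelihood-based estimators in a different setting was exhibited by Robins and Ritov \cite{RobinsRitov}.

We borrow several tools. These are Billingsley's array representation \cite{Billingsley}, the method of two fuzzy hypotheses \cite{Tsybakov}, and feedback of accumulated forecast errors as in defensive forecasting \cite{Vovk}. The parity device in Section~\ref{sec:known} is a simple randomized encoding in the sense of \cite{FKN,IK}. To our knowledge, the rates below and the constructions establishing their optimality are new.

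\section{Model and Definitions}\label{sec:model}
Fix an alphabet $\{1,\ldots,m\}$, $m\ge2$, and a number $0<\kappa\le1/(4m)$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\norm{\cdot}_2$ is the $L^2$ norm. Positive constants $c,C,K_0$, and those implied by $O$ and $\asymp$, depend only on $m$ and $\kappa$. The values of $c$ and $C$ may change between occurrences.

A \emph{context rule}, or structure function \cite{RissanenLangdon}, is any map $\Gamma$ from strings of length less than $n$ to $\{1,\ldots,K\}$. Together with distributions $p=(p_1,\ldots,p_K)$ satisfying $p_w(a)\ge\kappa$, it defines a source by
\begin{equation}
W_t=\Gamma(X_1^{t-1}),\qquad \Pp\{X_t=a\mid X_1^{t-1}\}=p_{W_t}(a).
\end{equation}
Thus $L_n^*=-\sum_t\log p_{W_t}(X_t)$. Let $\tau_w$ be the number of $t\le n$ with $W_t=w$. Given an integer $N\ge1$, call $\Gamma$ \emph{admissible} if $\min_w\tau_w\ge N$ on every string. Until Section~\ref{sec:known} we assume
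\begin{equation}\label{eq:standing}
K\ge K_0,\qquad n\ge2KN,\qquad \Lambda:=3+\log\frac{n}{KN}\le K^{1/4}.
\end{equation}

The minimax error is
\begin{equation}\label{eq:risk}
\Err=\inf_T\ \sup_{\Gamma\text{ admissible}}\ \sup_p\ \norm{T-L_n^*}_2,
\end{equation}
where $T$ ranges over functions of the record $(W_t,X_t)_{t\le n}$. In the spirit of the prequential principle \cite{Dawid}, $T$ sees the contexts that occurred, but not those that other strings would have produced. Section~\ref{sec:known} removes this restriction. For any code length computable from the record, estimating $L_n-L_n^*$ is the same problem as estimating $L_n^*$.

Define $\Err_{\rm count}$ in the same way, with $T$ restricted to functions of the $Km$ context--symbol counts. This class contains the context-wise Dirichlet code lengths and the usual corrected plug-in estimators. It also contains every posterior estimate of $L_n^*$ under a fixed prior on $p$.

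We now define our estimator. Choose a $C^3$ function $\varphi$ on $[0,1]$ that equals $-x\log x$ on $[\kappa,1]$, and put $\Phi(x)=\sum_a\varphi(x_a)$. Fix a context and suppress its index. Let $y_1,\ldots,y_\tau\in\mathbb R^m$ be the indicator vectors of the symbols observed in that context, and set
\begin{equation}
\widehat p_j=\frac1j\sum_{i\le j}y_i,\qquad
\langle x,x'\rangle=-\sum_a\varphi''(\widehat p_N(a))\,x_ax'_a.
\end{equation}
Put
\begin{equation}\label{eq:eta}
\eta=\sqrt{\frac{\Lambda}{K\log\Lambda}},\qquad b_j=40+\sqrt{\eta j},\qquad f_j(x)=\frac{2x}{b_j^2-x^2}.
\end{equation}
The \emph{tracking forecasts} $q_j$ and their accumulated errors $I_j=\sum_{i\le j}(y_i-q_i)$ are defined by
\begin{equation}\label{eq:tracker}
q_j=\widehat p_N\quad(j\le N),\qquad q_j=\widehat p_{j-1}+24f_j(I_{j-1})\quad(j>N),
\end{equation}
with $f_j$ applied coordinatewise. Note that $I_N=0$. Lemma~\ref{lem:tracking} shows that the recursion is well defined. The $q_j$ need not be probability vectors. Finally, set
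\begin{equation}\label{eq:estimator}
F=\tau\Phi(\widehat p_\tau)+\frac{m-1}{2}
-\frac12\sum_{j=1}^{\tau}\langle y_j-\widehat p_\tau,\,q_j-\widehat p_\tau\rangle,
\qquad \widehat L_n=\sum_{w=1}^KF_w.
\end{equation}
Running sums compute $\widehat L_n$ in one pass, with $O(m)$ arithmetic operations per symbol and $O(Km)$ registers.

\section{Main Results}\label{sec:main}

\begin{theorem}[Three-quarters law]\label{thm:main}
Assume \eqref{eq:standing} and $N\ge\sqrt K$. Then
\begin{equation}\label{eq:main}
\Err\asymp K^{3/4}(\Lambda\log\Lambda)^{1/4},
\end{equation}
and $\widehat L_n$ attains this order. In particular, for $N=\lceil\sqrt K\rceil$ and $K^2\le n\le\exp(K^{1/4})$,
\begin{equation}
\Err\asymp\bigl(K^3\log n\,\log\log n\bigr)^{1/4}.
\end{equation}
\end{theorem}

The estimator uses the order of the symbols within each context. This is necessary.

\begin{theorem}[Count-based estimators]\label{thm:count}
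Under \eqref{eq:standing}, $cK\le\Err_{\rm count}\le CK\log\Lambda$.
\end{theorem}

The next result explains the condition $N\ge\sqrt K$. Its upper bound also covers rules, such as Markov and tree rules, that need not use every context on every string.

\begin{proposition}[General minimum count]\label{prop:general}
Under \eqref{eq:standing}, $\Err\ge cK/\sqrt N$. Moreover, for every context rule and every $p$,
\begin{equation}\label{eq:upper}
\norm{(\widehat L_n-L_n^*)\ind\{\min_w\tau_w\ge N\}}_2
\le C\left(K^{3/4}(\Lambda\log\Lambda)^{1/4}+\frac{K\log\Lambda}{\sqrt N}\right).
\end{equation}
\end{proposition}

\begin{corollary}[Central-limit thresholds]\label{cor:threshold}
Let $K=K_n\to\infty$ with $K\le n/2$, and let $N=\lfloor n/(2K)\rfloor$. Then
\begin{equation}
\Err=o(\sqrt n)\iff K=o(n^{2/3}),\qquad
\Err_{\rm count}=o(\sqrt n)\iff K=o(n^{1/2}).
\end{equation}
For $K=o(n^{2/3})$ and admissible rules, $\widehat L_n$ therefore inherits any weak limit of $L_n^*$ at scale $\sqrt n$, with the same centering.
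\end{corollary}

\begin{remark}[Contexts scheduled in advance]
If the $W_t$ are deterministic, the errors of $\tau_wH(\widehat p_{w,\tau_w})+(m-1)/2$ are independent across contexts. They have bounded variance and mean $O(1/\tau_w)$ \cite{Miller,Basharin}. For $N\ge\sqrt K$ the total error is then $O(\sqrt K)$, uniformly in $n$. Both the exponent in \eqref{eq:main} and its growth with $n$ come from the dependence of contexts on the past.
\end{remark}

\section{A Martingale Representation}\label{sec:martingale}
Generate the source from $K$ independent infinite i.i.d.\ rows, with the $j$th use of context $w$ reading the $j$th entry of row $w$. For each row define
\begin{equation}
d_j=\widehat p_j-p,\qquad \lambda_j=1+\log\bigl(1+\log(j/N)\bigr),\qquad
\zeta=\sup_{j\ge N}\sqrt{j/\lambda_j}\,|d_j|.
\end{equation}
Since $\lambda_j\le j/N$, we have $|d_j|\le\zeta/\sqrt N$ for $j\ge N$. Put $r_w=1+\log^+(K\tau_w/n)$. If $\tau_w\ge N$, then
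\begin{equation}\label{eq:r}
1+\log(\tau_w/N)\le\Lambda r_w,\qquad \lambda_{\tau_w}\le2r_w\log\Lambda.
\end{equation}

\begin{lemma}[Moment bounds]\label{lem:moments}
Each fixed moment of $\zeta$ is bounded uniformly in $N$ and $p$. For $0\le u,v\le3$,
\begin{equation}\label{eq:moments}
\Bigl\lVert\sum_w\zeta_w^ur_w^v\Bigr\rVert_2\le CK.
\end{equation}
\end{lemma}

\begin{proof}
Hoeffding's maximal inequality on the ranges $Ne^i\le j<Ne^{i+1}$ gives
\[
\Pp\{\zeta>x\}\le2m\sum_{i\ge0}\exp\{-cx^2(1+\log(1+i))\}.
\]
This is at most $Ce^{-cx^2}$ for large $x$. Next, $r_w^{2v}\le C(1+K\tau_w/n)$ and $\sum_w\tau_w=n$, so $\sum_wr_w^{2v}\le CK$ on every path. The Cauchy--Schwarz inequality in $w$ gives \eqref{eq:moments}.
\end{proof}

\begin{lemma}[Tracking]\label{lem:tracking}
For $j\ge N$, each coordinate of $I_j$ has absolute value at most $b_j-12$. Furthermore,
\begin{equation}\label{eq:energy}
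\E\sum_w\sum_{N<j\le\tau_w}|q_{w,j}-p_w|^2\le CK\Lambda(\log\Lambda+\eta^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Fix a coordinate $a$, and write $x=I_{j-1}(a)$, $b=b_j$, and $f=f_j(x)$. Inductively $|x|\le b-12$, because $b_j$ increases. Since $f=(b-x)^{-1}-(b+x)^{-1}$, we have $|f|\le1/12$. Hence the increment
\[
h=y_j(a)-\widehat p_{j-1}(a)-24f
\]
satisfies $|h|\le3$. If $|x|\le b-15$, the claimed bound persists. Otherwise $|x|>25$ and $24|f|\ge24(1/15-1/40)=1$, so $|x+h|\le|x|$.

Let $V_j(x)=-\log(1-x^2/b_j^2)$. Then $V_j'=f_j$ and
\[
V_j''(x)=\frac1{(b-x)^2}+\frac1{(b+x)^2}
=f^2+\frac{2}{b^2-x^2}\le\frac32f^2+\frac2{b^2}.
\]
Between $x$ and $x+h$, the second derivative is at most $(4/3)^2V_j''(x)$. Therefore
\[
V_j(x+h)\le V_j(x)+fh+12f^2+16b^{-2}.
\]
Given the entire past of the source, $h$ has mean $-d_{j-1}(a)-24f$. Using $V_j(x)\le V_{j-1}(x)$ and $|fd|\le f^2+d^2/4$, we obtain
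\[
\E[V_j(I_j(a))\mid\text{past}]\le V_{j-1}(I_{j-1}(a))-11f^2+\tfrac14d_{j-1}(a)^2+16b_j^{-2}.
\]
The active context is predictable, so this inequality may be summed over all uses of all contexts. The potentials start at zero and remain nonnegative. Thus the left side of \eqref{eq:energy} is at most
\[
C\,\E\sum_w\sum_{N<j\le\tau_w}\bigl(|d_{w,j-1}|^2+b_j^{-2}\bigr)
\le C\,\E\sum_w\bigl(\zeta_w^2r_w^2\Lambda\log\Lambda+r_w\Lambda/\eta\bigr),
\]
where we used \eqref{eq:r}. Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\begin{lemma}[Error representation]\label{lem:representation}
Let $L^*$ be the contribution to $L_n^*$ of a context with $\tau\ge N$. Then
\begin{equation}\label{eq:representation}
2(F-L^*)=\Bigl(m-1-N\sum_a\frac{d_N(a)^2}{p(a)}\Bigr)
-\sum_{N<j\le\tau}\langle y_j-p,q_j-p\rangle
-\langle d_\tau,I_\tau\rangle+O\Bigl(\frac{\zeta^3\lambda_\tau}{\sqrt N}\Bigr).
\end{equation}
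\end{lemma}

\begin{proof}
We have $L^*=\tau\{\Phi(p)+\nabla\Phi(p)\cdot d_\tau\}$. Taylor's theorem gives
\[
2\{\tau\Phi(\widehat p_\tau)-L^*\}=-\tau\langle d_\tau,d_\tau\rangle
+O\bigl(\tau|d_\tau|^2(|d_\tau|+|d_N|)\bigr).
\]
Since $\sum_j(y_j-\widehat p_\tau)=0$ and $\sum_j(q_j-p)=\tau d_\tau-I_\tau$,
\[
\sum_{j\le\tau}\langle y_j-\widehat p_\tau,q_j-\widehat p_\tau\rangle
=\sum_{j\le\tau}\langle y_j-p,q_j-p\rangle-\tau\langle d_\tau,d_\tau\rangle+\langle d_\tau,I_\tau\rangle.
\]
The terms $\tau\langle d_\tau,d_\tau\rangle$ cancel in \eqref{eq:estimator}. The first $N$ summands on the right add up to
\[
N\langle d_N,d_N\rangle=N\sum_a\frac{d_N(a)^2}{p(a)}+O(N|d_N|^3).
\]
Both remainders have the stated order.
\end{proof}

\section{Indistinguishable Stopping Rules}\label{sec:stopping}
For the lower bounds, split the alphabet into two nonempty groups, labeled $\pm1$. Give them probabilities $(1\pm\theta)/2$, where $|\theta|\le1/2$, and use the uniform distribution within each group. The position within a group is independent noise, and its contribution to $L_n^*$ is a function of the counts. It therefore suffices to treat randomized estimators for the alphabet $\{-1,1\}$.

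Let $P_\theta$ be the law of i.i.d.\ signs $\xi_t$ with mean $\theta$, and put $Z_t=\xi_1+\cdots+\xi_t$. A \emph{stopping pair} consists of a prior on $\theta\in[-1/2,1/2]$, a function $\psi$ on finite strings, and two bounded times $\tau^\pm$. These must be stopping times for $(\xi_t)$ once $\theta$ and an independent uniform variable $\omega$ are fixed. Put
\begin{equation}
U^\pm=\log P_\theta(\xi_1^{\tau^\pm})+\psi(\xi_1^{\tau^\pm}),\qquad
\gamma=\E U^+-\E U^-,\qquad v=\max_\pm\Var U^\pm.
\end{equation}
Let $\Hel^2=\sum_x(\sqrt{P^+(x)}-\sqrt{P^-(x)})^2$, where $P^\pm$ are the marginal laws of the stopped strings.

\begin{lemma}[Reduction to one context]\label{lem:reduction}
Let $k<K$. Suppose a stopping pair satisfies $N\le\tau^\pm\le n/(2k)$, $\gamma>0$, and $k\gamma^2\ge128v$.
\begin{enumerate}
\item If $\Hel^2\le1/(16k)$, then $\Err\ge ck\gamma$.
\item If $\psi$ depends only on the length and the pairs $(\tau^\pm,Z_{\tau^\pm})$ have the same law, then $\Err_{\rm count}\ge ck\gamma$.
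\end{enumerate}
\end{lemma}

\begin{proof}
Under hypothesis $\pm$, use $k$ contexts in succession, running independent copies of the experiment stopped at $\tau^\pm$. Share the remaining symbols, of which there are at least $n/2\ge KN$, evenly among the other contexts, and let those contexts be fair coins. Given the parameters and the variables $\omega$, this is a source with an admissible deterministic rule.

An estimator of $L_n^*$ gives an estimator of $\sum_{w\le k}U_w^\pm$ with the same absolute error. The two means of this sum differ by $k\gamma$. By Chebyshev's inequality, the sum is within $k\gamma/4$ of its mean with probability at least $7/8$. If the estimation error were less than $k\gamma/4$ with probability at least $7/8$ under both hypotheses, we could test them with total error at most $1/2$. But their total variation distance is at most $\sqrt{k\Hel^2}\le1/4$ in the first case. In the second case the counts have identical laws. Hence the error is at least $k\gamma/4$ with probability at least $1/8$ for some source.
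\end{proof}

The next lemma is the main construction. It perturbs the probability of continuing by a function of $\theta$ that is orthogonal, under the posterior, to $1$ and $\theta$. This leaves the next observation's law unchanged but affects how much information it carries.

\begin{lemma}[A multiscale stopping pair]\label{lem:multiscale}
There are absolute constants $c_0\le1/4$, $\varepsilon_0>0$, and $C_1\ge1$ with the following property. Let $G,J\ge1$ be integers, let $z\ge1$, and suppose
\begin{equation}\label{eq:multi-hyp}
z^2J\le N,\qquad z^2\le\max\{1,C_1^{-1}\log G\},\qquad 0<\varepsilon\le\varepsilon_0.
\end{equation}
Then there is a stopping pair with $N\le\tau^\pm\le(N/c_0)\exp(2c_0G/z^2)$ and
\begin{equation}\label{eq:multi-concl}
\gamma\ge\frac{c\varepsilon}{\sqrt J},\qquad
v\le C\Bigl(1+\frac G{z^2}\Bigr)^2,\qquad
\Hel^2\le\frac{C\varepsilon^2}{GJ^2}.
\end{equation}
If $G=z=1$ and $J=N$, then $\Hel=0$.
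\end{lemma}

\begin{proof}
\emph{Step 1: posterior estimates.} Take the uniform prior on $[-1/2,1/2]$, and let $\pi_t$ be the posterior density. Write $D(\vartheta\|\vartheta')$ for the one-symbol relative entropy, which is comparable to $(\vartheta-\vartheta')^2$. We have
\begin{equation}\label{eq:lik}
\log\frac{P_{\vartheta'}(\xi_1^t)}{P_\vartheta(\xi_1^t)}
=(Z_t-t\vartheta)(\artanh\vartheta'-\artanh\vartheta)-tD(\vartheta\|\vartheta').
\end{equation}
Exponentiating and integrating over $\vartheta'$ gives, for every $\vartheta\in[-1/2,1/2]$,
\begin{equation}\label{eq:posterior}
\bigl|\log\pi_t(\vartheta)-\tfrac12\log t\bigr|\le C\{1+t(Z_t/t-\vartheta)^2\}.
\end{equation}
Direct differentiation gives $(\log\pi_t)'(\vartheta)=(Z_t-t\vartheta)/(1-\vartheta^2)$ and $-(\log\pi_t)''\ge4t/9$. A density $e^{-V}$ on an interval with $V''\ge s>0$ has variance at most $1/s$ \cite{BrascampLieb}. Thus, on every string,
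\begin{equation}\label{eq:postvar}
\Var(\theta\mid\xi_1^t)\le9/(4t).
\end{equation}

Let $M$ be the predictive law of the next $\ell$ symbols at time $t$, and put $\mathcal D(\vartheta)=D(P_\vartheta^{\otimes\ell}\|M)$. Since $M$ is exchangeable,
\[
\mathcal D''(\vartheta)=\frac{\ell}{1-\vartheta^2}-\frac{\ell(\ell-1)}4\,
\E_\vartheta\log\frac{M(+,+,\xi)M(-,-,\xi)}{M(+,-,\xi)^2},
\]
where $\xi$ denotes the other $\ell-2$ symbols, and the second term is absent if $\ell=1$. If the posterior after $\xi$ has mean $x$ and variance $s$, the ratio equals
\[
\frac{\{(1+x)^2+s\}\{(1-x)^2+s\}}{(1-x^2-s)^2}.
\]
Its logarithm is at most $C/t$ by \eqref{eq:postvar}. We can therefore fix $c_0$, with $1/c_0\ge320$ an integer, such that
\begin{equation}\label{eq:convex}
\mathcal D''\ge\ell/2\qquad\text{whenever }\ell\le2c_0t.
\end{equation}

\emph{Step 2: the perturbations.} For $0\le e<G$ define
\[
T_0=N/c_0,\qquad \ell_e=\Bigl\lceil\frac{c_0T_e}{z^2J}\Bigr\rceil,\qquad
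T_{e+1}=T_e+J\ell_e,\qquad \delta_e=\frac z{\sqrt{T_e}}.
\]
By \eqref{eq:multi-hyp}, $\delta_e\le1/8$ and
\begin{equation}\label{eq:scales}
\frac{c_0}J\le\ell_e\delta_e^2\le\frac{2c_0}J,\qquad
1+\frac{c_0}{z^2}\le\frac{T_{e+1}}{T_e}\le1+\frac{2c_0}{z^2}.
\end{equation}
Epoch $e$ has checkpoints $T_e+i\ell_e$, $0\le i<J$. List all checkpoints, followed by $T_G$, as $t_0<\cdots<t_{GJ}$, and put $\Fcal_j=\sigma(\xi_1^{t_j})$.

Let $\widehat\theta_e=Z_{T_e}/T_e$ and $\Ical_e=[\widehat\theta_e-\delta_e,\widehat\theta_e+\delta_e]$. Define
\[
\beta_e(\vartheta)=\frac{\ind\{|\widehat\theta_e|\le1/4,\ \vartheta\in\Ical_e\}}{\delta_e\pi_{T_e}(\vartheta)},\qquad
\chi_{e,i}(\vartheta)=\log\frac{\pi_{T_e+i\ell_e}(\vartheta)}{\pi_{T_e}(\vartheta)}.
\]
For a constant $B$ chosen in Step 3, call the checkpoint $T_e+i\ell_e$ \emph{active} if $|\widehat\theta_e|\le1/4$ and, throughout $\Ical_e$,
\begin{equation}\label{eq:active}
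\sum_{e'\le e}\beta_{e'}\le BG,\qquad
\max_{i'\le i}|\chi_{e,i'}|\le B,\qquad
\sum_{i'=1}^i|\chi_{e,i'}-\chi_{e,i'-1}|\le B\sqrt J.
\end{equation}
The active checkpoints form an initial segment of each epoch. Put $\mu=\varepsilon/(G\sqrt J)$ and $\mathsf P(x)=(3x^2-1)/2$. At an active checkpoint $t_j$ of epoch $e$, set
\begin{equation}
g_j(\vartheta)=\frac{\mu\,\ind\{\vartheta\in\Ical_e\}}{\delta_e\pi_{t_j}(\vartheta)}\,
\mathsf P\Bigl(\frac{\vartheta-\widehat\theta_e}{\delta_e}\Bigr).
\end{equation}
Set $g_j=0$ at all other indices, including $j=-1$ and $j=GJ$. The function $g_j$ is $\Fcal_j$-measurable. At an active checkpoint, two integrations by parts give, for smooth $\phi$,
\begin{equation}\label{eq:parts}
\int g_j\phi\,\pi_{t_j}\dd\vartheta
=\frac{\mu\delta_e^2}{8}\int_{-1}^1(1-x^2)^2\phi''(\widehat\theta_e+\delta_ex)\dd x.
\end{equation}
In particular, $\E[g_j(\theta)\mid\Fcal_j]=0$ for every $j$.

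During the active part of epoch $e$, we have $g_j=\mu\mathsf P\beta_e\exp(-\chi_{e,i})$ with $|\mathsf P|\le1$. Its variation in $j$, including the jumps from and to zero, is at most $\mu\beta_e\exp(B)(2+B\sqrt J)$. For fixed $\vartheta$, apply the first condition in \eqref{eq:active} to the last epoch that has an active checkpoint and whose interval contains $\vartheta$. This gives the pathwise bound
\begin{equation}\label{eq:variation}
\sum_j|g_j(\vartheta)-g_{j-1}(\vartheta)|\le B(2+B)\exp(B)\,\varepsilon\le1/8,
\end{equation}
provided that $\varepsilon_0$ is chosen small enough after $B$.

\emph{Step 3: each epoch is active throughout with probability at least $1/7$.} Chebyshev's inequality gives
\[
\Pp\{|\widehat\theta_e|\le1/4\}\ge\tfrac14(1-64/T_e)\ge1/5,\qquad
\Pp\{|\widehat\theta_e-\theta|>10\delta_e\}\le1/100.
\]
Hence the event $E=\{|\widehat\theta_e|\le1/4,\ |\widehat\theta_e-\theta|\le10\delta_e\}$ has probability at least $0.19$. On $E$, every point of $\Ical_e$ is within $11\delta_e$ of $\theta$. We show that the suprema over $\Ical_e$ of the three quantities in \eqref{eq:active}, multiplied by $\ind_E$, have expectations at most $CG$, $C$, and $C\sqrt J$. Markov's inequality then proves the claim for large $B$.

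Call $e'\le e$ \emph{old} if $T_e\ge121z^4T_{e'}$. By \eqref{eq:scales}, at most $Cz^3$ of these indices are not old. By \eqref{eq:posterior}, each $\beta_{e'}$ is at most $C\exp(Cz^2)$. These indices therefore contribute at most $C\exp(C_1z^2)$ for an absolute $C_1\ge1$. This defines $C_1$, and \eqref{eq:multi-hyp} makes the contribution at most $CG$.

For old $e'$, we have $11\delta_e\le1/(z\sqrt{T_{e'}})\le\delta_{e'}$. Suppose that $E$ holds and $\beta_{e'}(\vartheta)\ne0$ for some $\vartheta\in\Ical_e$. Then $|\theta-\widehat\theta_{e'}|\le2\delta_{e'}$. Between $\theta$ and $\vartheta$, the derivative of $\log\pi_{T_{e'}}$ is $O(z\sqrt{T_{e'}})$, so the two density values are comparable. Consequently,
\[
\ind_E\sup_{\Ical_e}\beta_{e'}\le
\frac{C\,\ind\{|\theta-\widehat\theta_{e'}|\le2\delta_{e'}\}}{\delta_{e'}\pi_{T_{e'}}(\theta)}.
\]
Conditioning on the first $T_{e'}$ symbols shows that the right side has expectation at most $4C$. This proves the first bound.

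For the other two, suppress $e$. Formula \eqref{eq:lik}, applied after time $T$, gives
\[
\chi_i(\vartheta)=\chi_i(\theta)+(\artanh\vartheta-\artanh\theta)(Z_{T+i\ell}-Z_T-i\ell\theta)-i\ell D(\theta\|\vartheta).
\]
On $E$, uniformly in $\vartheta\in\Ical$, the coefficient of the middle term is $O(\delta)$ and $D(\theta\|\vartheta)=O(\delta^2)$. It remains to control partial sums of the one-symbol terms
\[
\delta(\xi_{t+1}-\theta)\qquad\text{and}\qquad
\log\frac{1+\theta\xi_{t+1}}{1+\bar\theta_t\xi_{t+1}},
\]
where $\bar\theta_t$ is the posterior mean. By \eqref{eq:postvar}, $\E(\theta-\bar\theta_t)^2\le C\delta^2$. Thus each term has second moment $O(\delta^2)$, and its conditional mean given $\theta$ and the past has expected absolute value $O(\delta^2)$. Since $\ell\delta^2\le1/J$, a block sum has expected absolute value $O(J^{-1/2})$. Doob's inequality bounds the expected maximum over the epoch by a constant. This proves the remaining bounds.

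\emph{Step 4: the stopping times.} Put $a_j=\E[g_{j-1}(\theta)\mid\Fcal_j]$ and $A_j=\sum_{i\le j}a_i$. The $a_j$ are martingale differences, with $a_0=0$. We claim that
\begin{equation}\label{eq:a}
\E a_j^2\le C\mu^2/J^2.
\end{equation}
Only an active $t_{j-1}$ matters. Let $M$ be the predictive law of the following block $x$. Then
\[
a_j=\frac1{M(x)}\int g_{j-1}(\vartheta)P_\vartheta(x)\pi_{t_{j-1}}(\vartheta)\dd\vartheta.
\]
By \eqref{eq:posterior} and \eqref{eq:active}, the posterior mass of $\Ical$ is at least $c$. Hence $M$ dominates $c$ times a mixture of the $P_{\vartheta'}$ with $\vartheta'\in\Ical$. Formula \eqref{eq:parts} and Jensen's inequality give
\[
\E[a_j^2\mid\Fcal_{j-1}]\le C\mu^2\delta^4
\sup_{\vartheta,\vartheta'\in\Ical}\sum_x\frac{(\partial_\vartheta^2P_\vartheta(x))^2}{P_{\vartheta'}(x)}.
\]
Expand $P_\vartheta/P_{\vartheta'}=\prod_{i\le\ell}\{1+(\vartheta-\vartheta')x_i/(1+\vartheta'x_i)\}$ into products that are orthogonal under $P_{\vartheta'}$. The last sum becomes
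\[
\sum_{r=2}^\ell\binom\ell r\frac{r^2(r-1)^2(\vartheta-\vartheta')^{2r-4}}{(1-\vartheta'^2)^r}\le C\ell(\ell-1),
\]
because $\ell\delta^2\le1$. This proves \eqref{eq:a}. It also shows that $a_j=0$ when $\ell=1$.

Let $\nu$ be the first $j$ with $\sum_{i\le j}|a_i|>1/8$, or $GJ$ if there is none. By \eqref{eq:a}, $\Pp\{\nu<GJ\}\le CG\mu\le1/100$ for small $\varepsilon_0$. Set $h_{-1}=0$, $h_j=g_j(\theta)+A_j$, and
\begin{equation}
o_j=1-\sum_{i=0}^j|h_i-h_{i-1}|,\qquad s_j^\pm=(o_j\pm h_j)\ind\{j<\nu\}.
\end{equation}
For $j<\nu$, \eqref{eq:variation} gives $o_j\ge3/4$ and $|h_j|\le1/4$. Thus $s_j^\pm$ is nonincreasing from $s_{-1}^\pm=1$ to $s_\nu^\pm=0$. Let $\tau^\pm$ be the first $t_j$ with $\omega\ge s_j^\pm$. Its stated range follows from \eqref{eq:scales}.

Given $\Fcal_j$, the probability of stopping at $t_j$ is $\E[s_{j-1}^\pm-s_j^\pm\mid\Fcal_j]$. We have $\E[h_{j-1}\mid\Fcal_j]=A_j=\E[h_j\mid\Fcal_j]$. The two probabilities therefore agree when $j<\nu$, and they equal $\E[o_{j-1}\mid\Fcal_j]\pm A_j$ when $j=\nu$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, we obtain
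\[
\Hel^2\le3\E A_\nu^2\le CG\mu^2/J=C\varepsilon^2/(GJ^2).
\]
If $G=z=1$ and $J=N$, then $\ell_0=1$, and so $\Hel=0$.

\emph{Step 5: the separation.} Let $\iota_j=\E[\log\pi_{t_{j+1}}(\theta)-\log\pi_{t_j}(\theta)\mid\Fcal_j]$ and
\[
U_j=\log\pi_{t_j}(\theta)-\sum_{i<j}\iota_i.
\]
This is $\log P_\theta(\xi_1^{t_j})$ plus a function of the string, which we take as $\psi$. By \eqref{eq:postvar}, $0\le\iota_j\le C(t_{j+1}-t_j)/t_j$. Together with \eqref{eq:posterior}, this gives
\[
\max_j|U_j-\tfrac12\log N|\le C(1+G/z^2)(1+\zeta^2),
\]
where $\zeta$ is the variable of Lemma~\ref{lem:moments} for the row $(\xi_t)$. The bound on $v$ follows.

Finally, $\E U^\pm=\E U_0+\sum_j\E[s_j^\pm(U_{j+1}-U_j)]$. Since $\E[U_{j+1}-U_j\mid\Fcal_j]=0$, the terms involving $A_j$ vanish. Writing $\mathcal D_j$ for the function $\mathcal D$ of the block after $t_j$, we find
\[
\gamma=2\sum_j\E\Bigl[\ind\{j<\nu\}\int g_j\mathcal D_j\pi_{t_j}\dd\vartheta\Bigr].
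\]
By \eqref{eq:convex}, \eqref{eq:scales}, and \eqref{eq:parts}, the integral is at least $c_0\mu/(15J)$ at an active checkpoint. It is zero otherwise. Each of the $GJ$ checkpoints is active and precedes $t_\nu$ with probability at least $1/10$. Hence $\gamma\ge cG\mu=c\varepsilon/\sqrt J$.
\end{proof}

If only the counts are observed, a perturbation of constant size can be hidden completely.

\begin{lemma}[A stopping pair with identical counts]\label{lem:counts}
There is a stopping pair with $N\le\tau^\pm\le2N$, $\psi(\xi_1^t)=t\log2$, $\gamma\ge c$, and $v\le C$, for which the pairs $(\tau^\pm,Z_{\tau^\pm})$ have the same law.
\end{lemma}

\begin{proof}
Let $\delta=1/(2\sqrt N)$ and $\theta=\sigma\delta$, with $\sigma$ uniform on $\{-1,0,1\}$. Put $s=\artanh\delta$. The likelihood ratio with respect to $P_0$ is $\rho_t(\sigma)=(1-\sigma^2\delta^2)^{t/2}e^{\sigma sZ_t}$. For $t\le2N$ define
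\[
g_t(\pm1,x)=(1-\delta^2)^{-t/2}(1\mp\tanh sx),\qquad g_t(0,x)=-2\sech sx.
\]
Then $|g_t|\le3$, and the vector $(\rho_t(\sigma)g_t(\sigma,Z_t))_\sigma$ equals $(1,-2,1)\sech sZ_t$. Since $\rho_t(\sigma)=\rho_{t-1}(\sigma)(1+\sigma\delta\xi_t)$, it follows that
\begin{equation}\label{eq:orth}
\sum_\sigma\rho_t(\sigma)g_t(\sigma,Z_t)=\sum_\sigma\rho_t(\sigma)g_{t-1}(\sigma,Z_{t-1})=0.
\end{equation}
Given $Z_t=x$, the last sign has mean $x/t$ for every $\sigma$. For $\phi=\tanh$ and $\phi=\sech$, both $y\phi'(y)$ and $\phi''(y)$ are bounded. Taylor's theorem thus gives, for $N<t\le2N$,
\[
\bigl|\E[g_{t-1}(\sigma,Z_{t-1})\mid\sigma,Z_t=x]-g_t(\sigma,x)\bigr|\le C/N.
\]
Put $u_{N-1}^\pm=1$, $u_{2N}^\pm=0$, and
\[
u_t^\pm=\frac34-\frac{t-N}{4N}\pm\varepsilon g_t(\sigma,Z_t),\qquad N\le t<2N.
\]
For a small absolute $\varepsilon$, we have $0\le u_t^\pm\le\bar u_t^\pm:=\E[u_{t-1}^\pm\mid\sigma,Z_t]$. On reaching time $t\ge N$, continue with probability $u_t^\pm/\bar u_t^\pm$. Induction gives $\Pp\{\tau^\pm>t\mid\sigma,Z_t\}=u_t^\pm$. Therefore
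\[
\Pp\{\tau^\pm=t,\ Z_t=x\}=\frac13\sum_\sigma\E_0\bigl[\rho_t(\sigma)(u_{t-1}^\pm-u_t^\pm)\ind\{Z_t=x\}\bigr],
\]
which does not depend on the sign, by \eqref{eq:orth}.

Here $U^\pm=\log\rho_{\tau^\pm}(\sigma)$, and Doob's inequality gives $v\le C$. By Wald's identity,
\[
\gamma=\frac{4\varepsilon}3D(\delta\|0)\sum_{t=N}^{2N-1}\E_0\sech sZ_t\ge\frac\varepsilon{12}.
\]
We used $D(\delta\|0)\ge\delta^2/2$ and $\E_0\sech sZ_t\ge1-s^2t/2\ge1/2$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:general}]
For the upper bound, sum \eqref{eq:representation} over the contexts. The first terms are independent and centered, with bounded variance, so their sum has norm $O(\sqrt K)$. The second terms form a martingale in the time of the source. By Lemma~\ref{lem:tracking}, its norm is at most $C\sqrt{K\Lambda(\log\Lambda+\eta^{-1})}$. The same lemma gives
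\[
|\langle d_\tau,I_\tau\rangle|\le C|d_\tau|b_\tau\le C\zeta\bigl(N^{-1/2}+\sqrt{\eta\lambda_\tau}\bigr).
\]
By \eqref{eq:r} and Lemma~\ref{lem:moments}, the left side of \eqref{eq:upper} is at most
\begin{equation}\label{eq:balance}
C\Bigl(\sqrt{K\Lambda\log\Lambda}+\sqrt{K\Lambda/\eta}+K\sqrt{\eta\log\Lambda}+\frac{K\log\Lambda}{\sqrt N}\Bigr).
\end{equation}
By \eqref{eq:eta}, the two middle terms equal $K^{3/4}(\Lambda\log\Lambda)^{1/4}$. The first is no larger, since $\Lambda\log\Lambda\le K$. This proves \eqref{eq:upper}. If $N\ge\sqrt K$, the last term is also $O(K^{3/4}\Lambda^{1/4})$.

For the lower bound, take $k=\lfloor c_0K/(2e^3)\rfloor$. Suppose first that $N\ge\sqrt K$, and choose
\[
z^2=\max\{1,C_1^{-1}\log\Lambda\},\qquad G=\lceil\Lambda z^2\rceil,\qquad J=\lceil\sqrt{K/G}\,\rceil.
\]
Then $G\asymp\Lambda\log\Lambda$ and $G\le K$. For large $K$,
\[
z^2J\le\sqrt{K(\log\Lambda)/\Lambda}+\log\Lambda\le\sqrt K,
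\]
so Lemma~\ref{lem:multiscale} applies. It gives $\tau^\pm\le Ne^\Lambda/c_0\le n/(2k)$ and
\[
\gamma\ge c\varepsilon(G/K)^{1/4},\qquad v\le C\Lambda^2,\qquad \Hel^2\le C\varepsilon^2/K.
\]
Fix $\varepsilon$ so small that $\Hel^2\le1/(16k)$. Since $k\gamma^2\ge c\sqrt{K\Lambda}$ and $\Lambda\le K^{1/4}$, we have $k\gamma^2\ge128v$ for large $K$. Lemma~\ref{lem:reduction} gives $\Err\ge cK^{3/4}G^{1/4}$. This proves \eqref{eq:main}, and it implies $\Err\ge cK/\sqrt N$ in this case.

If $N<\sqrt K$, use $G=z=1$, $J=N$, and $\varepsilon=\varepsilon_0$. Now $\Hel=0$, $v\le C$, and $\gamma\ge c/\sqrt N$, so $k\gamma^2\ge c\sqrt K$. Lemma~\ref{lem:reduction} gives $\Err\ge cK/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For the lower bound, combine Lemmas~\ref{lem:reduction} and~\ref{lem:counts} with $k=\lfloor K/2\rfloor$. For the upper bound, use the plug-in estimator. Its absolute error in one context is $\tau D(\widehat p_\tau\|p)\le\tau|d_\tau|^2/\kappa\le C\zeta^2\lambda_\tau$. Now apply \eqref{eq:r} and Lemma~\ref{lem:moments}.
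\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Here $\Lambda$ is bounded and $N\asymp n/K$. The preceding results give $\Err\asymp K^{3/4}+K^{3/2}/\sqrt n$, attained by $\widehat L_n$, and $\Err_{\rm count}\asymp K$. The equivalences follow. The final assertion is Slutsky's theorem.
\end{proof}

\section{Known Context Rules}\label{sec:known}
The two hypotheses in Lemma~\ref{lem:reduction} use different context rules. An estimator that knows the rule faces an ordinary parametric family, and one might expect the error $\sqrt K$ to return. In general it does not.

\begin{theorem}[Known-rule lower bound]\label{thm:known}
Let $K\ge K_0$, $N\ge1$, and $n\ge NK^{24}$. There is an admissible deterministic rule $\Gamma$ such that
\begin{equation}
\inf_T\sup_p\norm{T-L_n^*}_2\ge\frac{cK^{3/4}}{(\log K)^{3/2}},
\end{equation}
where $T$ ranges over all functions of $X_1^n$ and may depend on $\Gamma$.
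\end{theorem}

For $N=\lceil\sqrt K\rceil$ and $n=NK^{24}$, Theorems~\ref{thm:main} and~\ref{thm:known} show that the minimax error for this rule is $K^{3/4+o(1)}$.

We first build a Gaussian experiment and then simulate it with a context source. Notation introduced from here on is local to this section. Let $k$ be large, and put
\[
\epsilon=k^{-1/2},\qquad \Delta=k^{-1/4},\qquad \eta=a\epsilon,
\]
where $a\in(0,1]$ is a constant chosen below. The parameter $\theta\in\mathbb R^k$ has prior $\Normal(0,I)$ under hypothesis $1$ and prior $\Normal(0,(1+\Delta)^{-1}I)$ under hypothesis $0$.

The data consist of \emph{samples} and two streams of \emph{hints}. For $i=0,1$, maintain the mean $\mu^i$ and covariance $\Sigma_i$ obtained from prior $i$ by Gaussian updating with all samples and with hint stream $i$, treated as genuine. Put $D=\mu^1-\mu^0$. For a constant $R$ chosen below, perform $k$ rounds of the following two steps.
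\begin{enumerate}
\item Let $A$ be the set of $w$ that satisfy $|D_w|\le R\epsilon$ and have been sampled fewer than $\lfloor\sqrt k\rfloor$ times. Observe independent samples $y_w\sim\Normal(\eta\theta_w,\eta)$, $w\in A$.
\item Reveal a fresh uniform vector $u\in\{\pm k^{-1/2}\}^k$ and one hint in each stream. Under hypothesis $i$, hint $i$ is \emph{genuine}: it equals $u^\top\theta$ plus fresh standard Gaussian noise. Hint $1-i$ is \emph{forged}: given the past and $u$, it is drawn independently from $\Normal(u^\top\mu^{1-i},1+u^\top\Sigma_{1-i}u)$.
\end{enumerate}
A forged hint carries no new information about $\theta$, so the posterior under hypothesis $i$ is $\Normal(\mu^i,\Sigma_i)$. The target is the log-likelihood ratio of the samples,
\[
\Lcal=\sum_{\text{samples}}\bigl(\theta_wy_w-\eta\theta_w^2/2\bigr).
\]

\begin{lemma}[Gaussian lower bound]\label{lem:gaussian}
There are absolute constants $R,a,\alpha,c_2>0$ such that, as $k\to\infty$, the two data laws have total variation distance at most $\alpha/8$, and uniformly over randomized estimators $T$,
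\begin{equation}\label{eq:gaussian}
\sum_{i=0}^1\Pp_i\{|T-\Lcal|\ge c_2k^{3/4}\}\ge\frac{7\alpha}8-o(1).
\end{equation}
\end{lemma}

\begin{proof}
At all times $\Sigma_0^{-1}=\Sigma_1^{-1}+\Delta I$, $\Sigma_i\preceq I$, and the diagonal entries of $\Sigma_i^{-1}$ are at most $4$. The two matrices commute, and $\Sigma_1-\Sigma_0=\Delta\Sigma_1\Sigma_0\succeq\Delta\Sigma_0^2$. Hence
\begin{equation}\label{eq:cov}
(\Sigma_i)_{ww}\ge\tfrac14,\qquad 0\preceq\Sigma_1-\Sigma_0\preceq\Delta I,\qquad
(\Sigma_1-\Sigma_0)_{ww}\ge\Delta/16.
\end{equation}
Let $A_j$ be the set sampled in round $j$, and let $v_w\le\sqrt k$ be the number of samples of coordinate $w$. Thus $\sum_j|A_j|=\sum_wv_w\le k^{3/2}$.

\emph{Many samples are taken.} Work under hypothesis $1$. Write $\Sigma_i^+$ for the covariance after the samples of a round, and $x_A$ for the vector $x$ with its entries outside $A$ set to zero. The first step changes $D$ by
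\[
(\Sigma_1^+-\Sigma_0^+)(y-\eta\mu^1)_A-\eta\Sigma_0^+D_A.
\]
The first term is conditionally centered Gaussian, with coordinate variances at most $2\eta\Delta^2\le2\epsilon^2$. The second is a predictable drift, with $\ell^1$ norm at most $R\epsilon\sqrt{|A|}$. If $r_w$ is the total absolute drift in coordinate $w$, then Cauchy--Schwarz gives $\sum_wr_w\le Rk^{3/4}$.

Given $u$, the hints change $D_w$ by a centered Gaussian variable of variance
\[
\sum_{i=0}^1\frac{(\Sigma_iu)_w^2}{1+u^\top\Sigma_iu}.
\]
Averaged over $u$, the $i$th numerator is $(\Sigma_i^2)_{ww}/k\in[\epsilon^2/16,\epsilon^2]$, and its second moment is at most $3\epsilon^4$. Thus $D_w$ is the sum of its drift and a martingale $M$. In each round, the increment of $M$ has conditional variance at least $\epsilon^2/16$ and conditional fourth moment at most $C\epsilon^4$. These constants do not depend on $a$ or $R$. It follows that $\E M_k^2\ge1/16$ and $\E M_k^4\le C$, and hence $\E|M_k|\ge c$.

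We use a discrete version of the local-time argument behind Tanaka's formula. Let $f(x)=|x|+\log(1+x^2)$, which is $2$-Lipschitz. Suppose $Y$ is centered, $\E Y^2\ge1/16$, and $\E Y^4\le C$. For large $|x|$, Taylor's theorem on $\{|Y|\le|x|/2\}$ and the Lipschitz bound on the complement give
\[
\E f(x+Y)-f(x)\le-c|x|^{-2}+C|x|^{-3}.
\]
Fix $R$ so that the left side is nonpositive for $|x|>R$. For every $x$ it is at most $C$.

Let $\rho$ be the round in which $w$ reaches its sampling limit, or $k$ if it does not. Through round $\rho$, coordinate $w$ is sampled exactly when $|D_w|\le R\epsilon$. Summing the increments of $f(D_w/\epsilon)$ up to that round gives
\[
\E|M_\rho|\le C\epsilon\,\E v_w+3\E r_w.
\]
Also $\E(M_k-M_\rho)^2\le C\Pp\{\rho<k\}\le C\epsilon\,\E v_w$. Since $\epsilon v_w\le1$, we conclude that
\[
c\le C\sqrt{\epsilon\,\E v_w}+3\E r_w.
\]
Average over $w$ and apply Jensen's inequality. The drift contribution tends to zero, so $\E\sum_wv_w\ge2\alpha k^{3/2}$ for large $k$, with $\alpha>0$ independent of $a$. Therefore
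\begin{equation}\label{eq:many}
\Pp_1\Bigl\{\sum_wv_w\ge\alpha k^{3/2}\Bigr\}\ge\alpha.
\end{equation}

\emph{The hypotheses are close.} Given the past, $u$ and the pair of hints have the same law under both hypotheses. The samples have law $\Normal(\eta\mu^i_A,\eta I+\eta^2(\Sigma_i)_{AA})$. By \eqref{eq:cov}, their conditional relative entropy is at most
\[
|A|(\eta R^2\epsilon^2+\eta^2\Delta^2)\le Ca|A|k^{-3/2}.
\]
The total relative entropy is at most $Ca$. By Pinsker's inequality, we can fix $a$ so that the total variation distance is at most $\alpha/8$.

\emph{The targets are separated.} Using the means and covariances just before the samples of each round, define the statistics
\[
O_i=\sum_{\text{samples}}\bigl(\mu_w^iy_w-\eta(\mu_w^i)^2/2+\eta(\Sigma_i)_{ww}/2\bigr).
\]
Then
\[
\Lcal-O_i=\sum_{\text{samples}}(\theta_w-\mu_w^i)(y_w-\eta\theta_w)+\frac12\sum_jQ_j,\qquad
Q_j=\eta\sum_{w\in A_j}\bigl\{(\theta_w-\mu_w^i)^2-(\Sigma_i)_{ww}\bigr\}.
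\]
Under hypothesis $i$, the first sum is a martingale in the filtration enlarged by $\theta$, with variance at most $\eta k^{3/2}\le k$. For $j\le j'$, condition on the data before round $j'$, and let $\Sigma$ be the posterior covariance at that time. Gaussian moment identities give
\[
\E_i[Q_jQ_{j'}\mid\text{data}]=2\eta^2\sum_{w\in A_j}\sum_{w'\in A_{j'}}\Sigma_{ww'}^2.
\]
The sum over $j\le j'$ is at most $2\eta|A_{j'}|$, since $\eta v_w\le1$ and $\Sigma\preceq I$. Hence $\E_i(\sum_jQ_j)^2\le4k$, and
\begin{equation}\label{eq:center}
\E_i(\Lcal-O_i)^2\le Ck.
\end{equation}
On the other hand,
\[
O_1-O_0=\sum_{\text{samples}}D_w(y_w-\eta\mu_w^1)
+\frac\eta2\sum_{\text{samples}}\bigl\{D_w^2+(\Sigma_1-\Sigma_0)_{ww}\bigr\}.
\]
Under hypothesis $1$, the first sum is a martingale with variance at most $2R^2$. By \eqref{eq:cov} and \eqref{eq:many}, $O_1-O_0\ge a\alpha k^{3/4}/40$ with probability at least $\alpha-o(1)$. On this event, $|T-O_i|\ge a\alpha k^{3/4}/80$ for at least one $i$. Transferring the event for $i=0$ to hypothesis $0$ costs at most $\alpha/8$. Now \eqref{eq:center} gives \eqref{eq:gaussian} with $c_2=a\alpha/100$.
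\end{proof}

A forged hint depends on the past, whereas the parameters of a source are fixed in advance. The following device lets the context rule supply this dependence without learning which hints are forged. A \emph{lock} consists of $2b$ stored bits, indexed by $(l,s)\in\{1,\ldots,b\}\times\{0,1\}$. To open it with a \emph{request} $x=\sum_{l\le b}x_l2^{-l}$, read the $b$ bits indexed by $(l,x_l)$ and output their parity.

\begin{lemma}[Locks]\label{lem:lock}
A lock can be filled at random, before the request is known, so that its output is a prescribed bit. It can also be filled so that its output is Bernoulli$(x)$ for every request $x$. In both cases, the bits read are uniform conditionally on their parity.
\end{lemma}

\begin{proof}
In the first case, draw $(r_l)$ uniformly with the prescribed parity, and store $r_l$ at both $(l,0)$ and $(l,1)$. In the second, draw $(r_l)$ uniformly with even parity, and independently draw $l_*\ge1$ with $\Pp\{l_*=l\}=2^{-l}$. Store $r_l$ at $(l,0)$ and $r_l\oplus\ind\{l_*=l\}$ at $(l,1)$. Given $l_*$, the bits read are uniform with parity $x_{l_*}$, interpreted as zero when $l_*>b$.
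\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
As in Section~\ref{sec:stopping}, we use the alphabet $\{-1,1\}$. Put $b=\lceil4\log_2k\rceil$, and take the largest $k$ with $k+4kb^2<K$. Then $k\ge cK/\log^2K$ and $K\le k^2$. Set $\ell=Nk^{20}$ and $\delta=\sqrt{\eta/\ell}$. For now, allow the rule a random seed that is revealed to the estimator. The seed supplies the vectors $u$ and the uniform variables used below.

\emph{Samples.} Context $w\le k$ has mean $\delta\theta_w$ if $|\theta|\le k$, and mean zero otherwise. To sample coordinate $w$, use this context $\ell$ times, obtain the sum $Z$, and set $y_w=\delta(Z+\omega)$, with $\omega$ uniform on $(-1,1)$. When $|\theta|\le k$, the de Moivre--Laplace local limit theorem shows that $y_w$ is within total variation $O(\ell^{-1/3}+\delta^2k^2)=O(k^{-6})$ of $\Normal(\eta\theta_w,\eta)$. The log-likelihood ratio of the batch with respect to fair coins is
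\begin{equation}\label{eq:batch}
\sum\log(1+\delta\theta_w\xi)=\theta_wy_w-\eta\theta_w^2/2+O(\delta k^3).
\end{equation}

\emph{Hints.} Divide $[-2k,2k]$ into $2^b$ equal cells, assigning values outside this interval to the end cells. Give each of the $2k$ hints $b$ locks, one for each bit of its cell index. Each stored bit is represented by a separate context with mean $\pm\delta$. It is read by majority vote over $\lceil k/\delta^2\rceil$ uses, with error probability at most $e^{-k/2}$. This takes $4kb^2$ contexts.

A genuine hint depends only on $\theta$, the seed, and its own noise. Its cell index can therefore be stored in advance in locks of the first kind. Forged hints receive locks of the second kind. All lock randomness is independent.

The rule treats both kinds identically. To obtain hint $i$, it opens the $b$ locks in order. Each request is the conditional probability that the next index bit is one under $\Normal(u^\top\mu^i,1+u^\top\Sigma_iu)$, approximated to within $2^{-b}$. The rule then draws a uniform point in the resulting cell. As long as $|\theta|,|\mu^0|,|\mu^1|\le k$, the result is within total variation $O(k2^{-b})=O(k^{-3})$ of the intended conditional law, given $\theta$ and the simulated past.

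\emph{Completion.} After the $k$ rounds, use every context $N$ more times. Then fill the string to length $n$ with a spare context. All spare contexts are fair coins. The number of symbols before filling is at most
\[
k^{3/2}\ell+2kb^2\lceil k/\delta^2\rceil+KN\le Nk^{24},
\]
so the rule is admissible. Since $KN\delta^2k^2=o(1)$, the additional symbols are within total variation $o(1)$ of fair coins, and their log-likelihood ratio tends to zero in probability.

\emph{Reduction.} In the Gaussian experiment under hypothesis $i$, Markov's and Doob's inequalities show that $|\theta|$ and $\sup|\mu^i|$ exceed $k$ with probability $O(1/k)$. The event $\sup|\mu^{1-i}|>k$ depends only on the data, so it has probability at most $\alpha/8+O(1/k)$. Couple the at most $k^{3/2}$ samples and the $2k$ hints one at a time. Under each hypothesis, the joint law of $\theta$ and the simulated data is then within total variation $\alpha/8+o(1)$ of its Gaussian counterpart.

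At a further cost $o(1)$, replace majority votes by the stored bits and the additional symbols by fair coins. The full string and the seed can now be generated from the simulated data by a kernel that depends on neither $\theta$ nor the hypothesis. Indeed, $y_w$ determines $Z$ and $\omega$, and a batch is uniformly ordered given its sum. A hint determines its cell index and its uniform variable. By Lemma~\ref{lem:lock}, the bits read are uniform given the index bits, and the symbols used to read them have a known law given those bits.

By \eqref{eq:batch}, $L_n^*$ equals $-\Lcal$ plus a function of the string and seed, up to an error that tends to zero in probability. Here the contribution of the lock contexts is computed from the majority votes. Lemma~\ref{lem:gaussian} therefore shows that, for large $K$, every estimator based on the string and seed satisfies
\[
\sum_{i=0}^1\Pp_i\{|T-L_n^*|\ge c_2k^{3/4}/2\}\ge\frac{7\alpha}8-\frac{2\alpha}8-o(1)\ge\frac\alpha2.
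\]
Each value of the seed specifies one of finitely many admissible deterministic rules. Suppose that each of these rules had an estimator with worst-case $L^2$ error less than $\sqrt\alpha\,c_2k^{3/4}/4$. Selecting that estimator according to the seed would contradict the last display, by Chebyshev's inequality. Thus some rule has minimax error at least $ck^{3/4}\ge cK^{3/4}/(\log K)^{3/2}$.
\end{proof}

\section{Interpretation}\label{sec:interpretation}
The estimator comes from the opposite curvatures of log-loss and self-entropy. To see this informally, consider probability forecasts $q_j=\widehat p_\tau+u_j$ close to the empirical distribution. To second order,
\begin{align*}
L&\approx\tau H(\widehat p_\tau)-\sum_j\langle y_j-\widehat p_\tau,u_j\rangle+\frac12\sum_j\langle u_j,u_j\rangle,\\
S&\approx\tau H(\widehat p_\tau)+\nabla H(\widehat p_\tau)\cdot\sum_ju_j-\frac12\sum_j\langle u_j,u_j\rangle.
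\end{align*}
The quadratic terms cancel in $(L+S)/2$. Removing the observable gradient term, and adding Miller's constant for the first $N$ symbols, gives \eqref{eq:estimator}. The cancellation permits the use of a forecaster that reacts much faster than a good coder would.

The exponent $3/4$ balances the two effects of this speed. A tracker with relative memory $\eta$ adds variance $\Lambda/\eta$ per context, and these contributions add as variances. It leaves a stopping bias of order $\sqrt{\eta\log\Lambda}$ per context, and these contributions add linearly. They are the two middle terms of \eqref{eq:balance}.

The factor $\Lambda$ counts the time scales at which a context might be abandoned. The factor $\log\Lambda$ is the largest squared standardized deviation that a context typically reaches over those scales. Lemma~\ref{lem:multiscale} shows that neither factor is an artifact of the estimator. It places perturbations on every scale and extends them about $\sqrt{\log\Lambda}$ standard deviations into the posterior tails.

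Theorem~\ref{thm:count} is consistent with the sufficiency of the counts for a fixed rule. For a known rule, one may replace $\widehat L_n$ by its conditional expectation given the counts. That conditional expectation depends on the rule, however. The order of the symbols is what allows one estimator to work for all rules.

\section{Conclusion and Outlook}\label{sec:conclusion}
For context sources without rare symbols or rare contexts, realized redundancy can be measured to within $K^{3/4}(\Lambda\log\Lambda)^{1/4}$, and no estimator based on the coding record improves this order. Counts alone leave an error of order at least $K$. Knowledge of the context rule does not lower the worst-case exponent.

Two questions remain open. Theorem~\ref{thm:known} leaves a logarithmic gap and needs a large polynomial sample size, so it does not determine whether the threshold $n^{2/3}$ persists for known rules. In addition, our hard rules use long memory. Proposition~\ref{prop:general} applies to Markov and tree sources, but our lower bounds do not. It would be useful to know how much memory a rule needs before the exponent rises from $1/2$ to $3/4$.

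\section*{Statements and Declarations}
\noindent\textbf{Data availability.} No data or numerical experiments were used.

\smallskip
\noindent\textbf{Use of generative artificial intelligence.} The results and text were produced by an AI system.

\end{document}
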